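# Undoing Truncation in Log-Concave Exponential Families of Degree $m$ with $\tilde O(d^{m-1})$ Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many truncated samples are needed to produce one sample from the untruncated distribution. Consider a log-concave member of an exponential family on $\mathbb R^d$ whose sufficient statistics are polynomials of constant degree $m$. It is observed only on a known but arbitrary set of mass at least $\alpha$. Estimating the parameter and then sampling uses up to order $d^m/\epsilon^2$ samples for total variation error $\epsilon$. We show that $d^{m-1}\,\mathrm{poly}(1/\alpha,\log(d/\epsilon))$ samples suffice. The density need not be smooth or strongly log-concave, and upper bounds on the parameter norm and the Fisher information enter only through further logarithmic factors. We also show that the exponent $m-1$ is optimal for every $m$, in the worst case over families and at inverse-polynomial accuracy. These results concern sample complexity: we do not claim that the sampler runs in polynomial time.

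## 1 Introduction

Data are *truncated* when an observation is recorded only if it falls in a survival set $S$. A parametric model makes it possible to extrapolate from such data to the region that is never observed. Daskalakis, Gouleakis, Tzamos and Zampetakis [6] did this efficiently for high-dimensional Gaussians. Lee, Wibisono and Zampetakis [16] extended the result to log-concave exponential families with polynomial sufficient statistics. For constant survival mass and well-conditioned Fisher information, they estimate the $k$ parameters from $\tilde O(k/\epsilon^2)$ samples.

As pointed out in [16], one can then *sample* from the untruncated distribution. This route pays for every parameter, and degree-$m$ statistics in $d$ variables can have $k$ of order $d^m$. It also pays polynomially for accuracy. A single sample contains far less information than the parameter, which suggests the following question.

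*How much truncated data does it take to generate one untruncated sample?*

### 1.1 Our Results

We determine the exponent of the dimension for this whole class of families, at high accuracy.

**Informal Theorem 1** (see Theorem 3.1). *Let $p_\theta$ be a log-concave member of a minimal exponential family on $\mathbb R^d$ with $k$ polynomial statistics of constant degree $m$. Suppose that $|\theta|\le B$, that the Fisher information at $\theta$ is at most $L$, and that $p_\theta(S)\ge\alpha$. Given membership access to $S$, one can output a point whose law is within $\epsilon$ of $p_\theta$ in total variation from*
$$\min\{k,d^{m-1}\}\cdot\mathrm{poly}\big(1/\alpha,\ \log(dBL/\epsilon)\big)$$
*truncated samples.*

**Informal Theorem 2** (see Theorem 4.1). *For every $m\ge2$ and $\gamma\in(0,1]$, there are well-conditioned log-concave families of degree $m$, with $\alpha=1/3$, for which accuracy $d^{-C(m,\gamma)}$ requires more than $d^{m-1-\gamma}$ samples.*

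Thus sampling saves a factor $d$ over the worst-case bound for estimation, and it replaces $1/\epsilon^2$ by a power of $\log(1/\epsilon)$. No larger power of $d$ can be saved at high accuracy.

The upper bound allows densities with hard boundaries and survival sets with empty interior. For $m=1$ it covers every exponential tilt of the uniform measure on a convex body. In that case, for constant $\alpha$, truncation costs only polylogarithmic factors in the sample complexity of any inference task (Corollary 3.2).

**Techniques.** The sampler pools its current point with fresh truncated samples. It then redraws the pool conditionally on a slightly perturbed sum of sufficient statistics. The analysis shows that this sum hides unit-length moves of the current point. The sum has dimension up to $d^m$ but only about $d^{m-1}$ terms, so we cannot appeal to a local limit theorem. We use three steps instead.

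1. A cumulant computation shows that a unit move between typical points changes the standardized statistics by only about $d^{(m-1)/2}$.
2. A needle decomposition finds short segments that meet $S$ substantially and along which a prescribed statistic varies.
3. On these segments, the small influence of one sample becomes a gradient bound. Iterating this bound over derivatives of all orders turns a tiny amount of smoothness into the amount we need.

### 1.2 Related Work

The closest work is [16]. Its running time is polynomial, and our results do not subsume that guarantee. Karatapanis, Kontonis and Tzamos [12] obtain polynomial dependence on $1/\alpha$ for estimation. Unknown survival sets are treated in [15, 18]. All of these works learn the parameter.

Fotakis, Kalavasis and Tzamos [8] convert truncated samples into untruncated ones for Boolean product distributions, under a fatness condition on $S$. Canonne, Gouleakis and Rubinfeld [4] ask in general when correcting samples is cheaper than learning.

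Resampling given a sufficient statistic is classical. It is used for sample amplification in [2], and Barber and Janson [3] condition on a randomly perturbed statistic. Our lower bound uses versions of tensor power iteration [1] and of the FastICA iteration [11] as tests.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and for the Lebesgue measure of a subset of $[0,1]$. All sets are Borel. An exponential family on $\mathbb R^d$ has densities
$$p_\theta(x)\propto h(x)\exp(\theta^\top T(x)),\qquad T:\mathbb R^d\to\mathbb R^k,$$
where $h$ and $T$ are known. We take the family to be minimal, meaning that $1,T_1,\dots,T_k$ are linearly independent.

Let $p=p_\theta$ be the true density and $p^S$ its conditioning on $S$, where $p(S)\ge\alpha$ for a known $\alpha>0$. We make three assumptions.

- **A1.** $|\theta|\le B$ and $\Sigma:=\mathrm{Cov}_p[T]\preceq LI$, for known $B,L\ge1$.
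- **A2.** The density $p$ is log-concave.
- **A3.** The entries of $T$ are polynomials of degree at most $m$.

For a target accuracy $\epsilon\in(0,1)$, put
$$D=\min\{k,d^{m-1}\},\qquad \ell=\log\frac{e\,dBL}{\alpha\epsilon},\qquad U=\Sigma^{-1/2}(T-\mathbb E_pT).$$
We write $a\lesssim b$ if $a\le C(\ell/\alpha)^Cb$ for some $C$ that depends only on $m$. An affine change of $x$ preserves A1–A3, so in the analysis we assume that $p$ has mean zero and identity covariance.

We use the following published results.

**Fact 1** (Klartag [14]). For such a log-concave $p$ and every locally Lipschitz $f$, we have $\mathrm{Var}_pf\le C_P\,\mathbb E_p|\nabla f|^2$. Here $C_P=C\log(ed)\ge1$ with $C$ universal.

**Fact 2** (Carbery and Wright [5]). For a log-concave probability measure, a nonzero polynomial $Q$ of degree at most $j$, and $\eta\in(0,1)$,
$$\Pr\big[|Q|\le\eta(\mathbb EQ^2)^{1/2}\big]\le C_j\eta^{1/j},\qquad \Pr\big[|Q|>C_j\log^j(e/\eta)\,\mathbb E|Q|\big]\le\eta.$$
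Apply the first bound to the uniform measure on $[0,1]$ and use equivalence of norms. For univariate $Q$ of degree at most $m$ and $E\subseteq[0,1]$, this gives
$$\max_{0\le j\le m}\ \sup_{[0,1]}|Q^{(j)}|\le C_m|E|^{-m-1}\int_E|Q|.\tag{1}$$

**Fact 3** (Klartag [13, Theorems 1.4 and 1.5]). Let $p$ be log-concave and let $f$ be bounded with $\mathbb E_pf=0$. Then there are a 1-Lipschitz function $u$ and a decomposition $p=\int\nu\,d\pi(\nu)$ into probability measures with $\mathbb E_\nu f=0$. Each $\nu$ is either a point mass or has a log-concave density on an interval of a line, along which $u$ is affine with slope one.

To obtain this form, apply the cited theorems to Lebesgue measure and the function $fp$, and multiply each needle by $p$. The case $d=1$ is trivial.

**Fact 4** (Lovász and Simonovits [17]). Let $\mathsf K$ be a lazy Markov kernel, reversible with respect to an atomless $p$. Suppose that $\int_A\mathsf K(y,A^c)\,dp\ge\Phi\,p(A)$ whenever $\beta<p(A)\le1/2$. From an initial law at most $Mp$, the total variation distance to $p$ after $\tau$ steps is at most $M\beta+M(1-\Phi^2/2)^\tau$.

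## 3 Resampling Algorithm

**Algorithm 1** (parameters $\tau,N,\sigma$)

1. Draw $y\sim p^S$.
2. For each of $\tau$ rounds, skip the round with probability $1/2$. Otherwise:
   - Draw fresh $x_1,\dots,x_N\sim p^S$ and $\xi\sim\mathcal N(0,\sigma^2I_k)$. Set $z=T(y)+\sum_iT(x_i)+\xi$.
   - Draw $(y',x_1',\dots,x_N')\in\mathbb R^d\times S^N$ from the density proportional to
$$h(y')\prod_ih(x_i')\cdot\exp\Big(-\frac1{2\sigma^2}\Big|z-T(y')-\sum_iT(x_i')\Big|^2\Big).\tag{2}$$
   - Set $y\leftarrow y'$.
3. Return $y$.

The density (2) does not involve $\theta$, so drawing from it uses no data. The constraint $x_i'\in S$ can be imposed by rejection, using membership queries.

**Theorem 3.1.** *Assume A1–A3 and $p(S)\ge\alpha$. There are $\tau,N,\sigma$, depending only on $d,k,m,\alpha,\epsilon,B,L$, for which the output law of Algorithm 1 is within $\epsilon$ of $p$ in total variation. The algorithm uses at most*
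$$C_m(\ell/\alpha)^{C_m}\min\{k,d^{m-1}\}$$
*samples from $p^S$.*

We will choose $\tau\lesssim1$ and $\sigma=\epsilon/(\tau B)$. Independent runs at accuracy $\epsilon/M$ give the following consequence.

**Corollary 3.2.** *Assume A1–A3 with $m=1$, and $p(S)\ge\alpha$. Given membership access to $S$, any procedure that uses $M$ samples from $p$ can be simulated to total variation error $\epsilon$ from $M\cdot\mathrm{poly}(1/\alpha,\log(MdBL/\epsilon))$ samples from $p^S$.*

### 3.1 Geometry of the Sufficient Statistics

For independent $x,x'\sim p$, the mean square of $|U(x)-U(x')|$ is $2k$. The first lemma gives a better bound for nearby points. A direct gradient estimate is not available, because a polynomial can have a large gradient and a small variance under a log-concave measure [10]. The proof confines this behavior to $\lesssim d^{m-1}$ directions.

**Lemma 3.3.** *There is a function $w\ge0$ such that $w^2$ is a polynomial of degree at most $2m$, $\mathbb E_pw^2\lesssim D$, and*
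$$|U(x)-U(x')|\le(w(x)+w(x'))(1+|x-x'|)^m\quad\text{for all }x,x'.$$

The second lemma substitutes for smoothness of both $p$ and $S$.

**Lemma 3.4.** *Let $p(G)\ge\alpha/2$, and let $Q$ be a polynomial of degree at most $m$ with $\mathrm{Var}_pQ=1$. There is an affine map $x:[0,1]\to\mathbb R^d$ such that, with $E=\{t:x(t)\in G\}$,*
$$|x(1)-x(0)|\lesssim1,\qquad |E|\gtrsim1,\qquad\int_E|(Q\circ x)'|\gtrsim1.$$

Both lemmas are proved in Appendix A.

### 3.2 Smoothness of Sums of Truncated Statistics

A smooth function that is nearly constant on a set has a small average derivative there, however irregular the set is.

**Lemma 3.5.** *Let $r\ge2$ and $g\in C^r[0,1]$ with $|g^{(r)}|\le K$. If $|g-c|\le\zeta$ on $E$, where $\zeta>0$, then*
$$\int_E|g'|\le4r\zeta\big(1+(K/\zeta)^{1/r}\big).$$

*Proof.* Divide $[0,1]$ into $M=1+\lfloor(K/\zeta)^{1/r}\rfloor$ equal intervals. On each interval $I$, a Taylor polynomial $P$ of degree below $r$ satisfies $|g-P|\le\zeta$ and $|g'-P'|\le\zeta M$.

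On $E\cap I$, the values of $P$ lie in an interval of length $4\zeta$. Unless $P$ is constant, it takes each value at most $r-1$ times. Hence $\int_{E\cap I}|P'|\le4(r-1)\zeta$. Summing over $I$ gives $\int_E|g'|\le4r\zeta M$. ∎

For smooth $\varphi:\mathbb R^k\to\mathbb R$, define
$$\mathsf A\varphi(s)=\mathbb E_{x\sim p^S}\,\varphi(s+U(x)),\qquad M_j(\varphi)=\sup_s\ \sup_{|v_1|=\dots=|v_j|=1}|\partial_{v_1}\cdots\partial_{v_j}\varphi(s)|.$$
The operator $\mathsf A$ commutes with derivatives and does not increase any $M_j$.

**Lemma 3.6.** *Let $W\ge\sqrt D$, $R\ge1/W$, $r\ge2$ and $1\le n\le4^r$. If $M_j(\varphi)\le bR^j$ for $0\le j\le r$, then*
$$M_1(\mathsf A^n\varphi)\lesssim\frac{r^2W}{\sqrt n}\,bR.$$

*Proof.* Fix $s$ and write $\nabla\mathsf A^n\varphi(s)=av$ with $a\ge0$ and $|v|=1$. Put
$$g(x)=\mathsf A^{n-1}\varphi(s+U(x)),\qquad\Gamma(x)=(\nabla\mathsf A^{n-1}\varphi)(s+U(x)).$$
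Let $F=\varphi(s+\sum_{i\le n}U(x_i))$, with independent $x_i\sim p^S$. The centered functions $g(x_i)-\mathbb Eg$ are mutually orthogonal projections of $F-\mathbb EF$, as in [7]. The same holds for $\Gamma$, with $\nabla\varphi$ in place of $\varphi$. By Bessel's inequality,
$$\mathrm{Var}_{p^S}\,g\le b^2/n,\qquad\mathbb E_{p^S}|\Gamma-av|^2\le b^2R^2/n.$$

Set $\zeta=3b/\sqrt n$. Let $G$ consist of the $x\in S$ with
$$|g(x)-\mathbb E_{p^S}g|\le\zeta,\qquad|\Gamma(x)-av|\le\zeta R,\qquad w(x)^2\le9\,\mathbb E_pw^2/\alpha.$$
Markov's inequality gives $p^S(G)\ge2/3$. Apply Lemma 3.4 to $G$ and $Q=v^\top U$, and let $c(t)=U(x(t))$.

By Lemma 3.3, $|c(t)-c(t_0)|\lesssim\sqrt D$ for $t,t_0\in E$. Apply (1) to every linear functional of $c-c(t_0)$. This bounds all derivatives of $c$ of positive order on $[0,1]$ by a number $V$, which we may take to satisfy $W\le V\lesssim W$.

The chain rule expresses $(g\circ x)^{(r)}$ as a sum over the at most $r^r$ partitions of an $r$-element set. Since $RV\ge1$, each term is at most $b(RV)^r$. Lemma 3.5 and $n^{1/(2r)}\le2$ now give
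$$\int_E|(g\circ x)'|\le12r^2\zeta RV.$$
On $E$, the derivative $(g\circ x)'=\Gamma^\top c'$ differs from $a(Q\circ x)'$ by at most $\zeta RV$. Therefore
$$a\int_E|(Q\circ x)'|\le13r^2\zeta RV.$$
The integral is $\gtrsim1$, which proves the claim. ∎

We now iterate this estimate.

**Proposition 3.7.** *Let $W\ge\sqrt D$. Let $\xi$ be Gaussian in $\mathbb R^k$, with any mean and with covariance at least $\varsigma^2I$, where $\varsigma\le1$ and $\log(1/\varsigma)\lesssim1$. There is $N\lesssim W^2\log^7(eW)$ with the following property. If $x_1,\dots,x_N\sim p^S$ and $\xi$ are independent, then $Z=\xi+\sum_iU(x_i)$ satisfies*
$$\mathrm{TV}(Z,Z+\delta)\le\frac{|\delta|}W+\frac1{10}\quad\text{for all }\delta\in\mathbb R^k.$$

*Proof.* **Initial smoothness.** The probability density proportional to $(\sin(t/4)/t)^4$ has finite variance, and its Fourier transform is supported in $[-1,1]$. Let $\xi'$ have independent coordinates with this law, multiplied by $c\varsigma/\sqrt k$. For a small absolute constant $c$,
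$$\mathrm{TV}(\xi,\xi+\xi')\le\mathbb E|\xi'|/(2\varsigma)\le1/20.$$
Given a measurable $f$ with $|f|\le1$, put $\varphi(s)=\mathbb Ef(s+\xi+\xi')$. Its Fourier transform is supported in the ball of radius $R_0=k/(c\varsigma)$. Bernstein's inequality for functions of exponential type gives $M_j(\varphi)\le R_0^j$ for every $j$. Put $\Lambda=\log(R_0W)$. Since $k\le\binom{d+m}m$, we have $1\le\Lambda\lesssim\log(eW)$.

**One block of samples.** Take $r=\lceil C(\ell+\log W)\rceil$, with $C$ large in terms of $m$. By Lemma 3.6, there is $n\lesssim r^4W^2$ with $n\le4^r$ such that, for all $\psi$, $b$ and $R\ge1/W$,
$$M_i(\psi)\le bR^i\ \ (0\le i\le r)\quad\Longrightarrow\quad M_1(\mathsf A^n\psi)\le bR/e.\tag{3}$$

For $a\in[0,\Lambda]$, define the convex function
$$\omega_a(x)=\int_0^x\min\{\Lambda,\ a+t/(2r)\}\,dt.$$
Say that $\psi$ has *level $a$* if $W^jM_j(\psi)\le e^{\omega_a(j)}$ for all $j\ge0$. The function $\varphi$ has level $\Lambda$.

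Suppose that $\psi$ has level $a$, and fix $j\ge1$. For $0\le i\le r$, convexity gives
$$\omega_a(j-1+i)\le\omega_a(j-1)+i\,\omega_a'(j-1+r).$$
Apply (3) to each directional derivative of $\psi$ of order $j-1$, with $\log(RW)=\omega_a'(j-1+r)\ge0$. Since $\omega_a'(j-1+r)\le\omega_a'(j-1)+1/2$, we obtain
$$\log\big(W^jM_j(\mathsf A^n\psi)\big)\le\omega_a(j-1)+\omega_a'(j-1+r)-1\le\omega_a(j)-\tfrac12.$$

For $0\le a'\le a$, the integrands defining $\omega_a$ and $\omega_{a'}$ agree beyond $t=2r\Lambda$. Hence $\omega_a-\omega_{a'}\le2r\Lambda(a-a')$. The bound at $j=0$ is preserved automatically. It follows that $\mathsf A^n\psi$ has level $\max\{0,a-1/(4r\Lambda)\}$.

**Conclusion.** For $N=n\lceil4r\Lambda^2\rceil$, the function $\mathsf A^N\varphi$ has level $0$. In particular, $M_1(\mathsf A^N\varphi)\le2/W$. Taking the supremum over $f$ gives $\mathrm{TV}(Z+\xi',Z+\xi'+\delta)\le|\delta|/W$. Removing $\xi'$ from both sides costs at most $1/10$. ∎

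### 3.3 Analysis of the Resampling Algorithm

*Proof of Theorem 3.1.* **An ideal chain.** Replace the noise in Algorithm 1 by $\xi\sim\mathcal N(\sigma^2\theta,\sigma^2I)$. This changes the law of the output by at most $\tau\sigma B/2=\epsilon/2$. It therefore suffices to prove error $\epsilon/2$ for the modified chain. Let $\mathsf K$ be its kernel in a round that is not skipped.

If $y\sim p$, the joint density of $(y,x_1,\dots,x_N,\xi)$ is proportional to
$$h(y)\prod_ih(x_i)\mathbf 1_S(x_i)\cdot e^{-|\xi|^2/(2\sigma^2)}\,e^{\theta^\top z}.$$
So (2) is exactly the conditional density given $z$. The points $y$ and $y'$ are then independent and identically distributed given $z$. Hence $\mathsf K$ is reversible with respect to $p$.

**Overlap.** Set $\beta=\alpha\epsilon/4$ and $\eta=\beta/(16C_P)$. By Lemma 3.3 and Fact 2, there is $W$ with $\sqrt D\le W\lesssim\sqrt D$ such that
$$\Omega=\{x:2^{m+1}w(x)\le W/10\}\quad\text{has}\quad p(\Omega^c)\le\eta.$$
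Choose $N\lesssim D$ from Proposition 3.7, with $\varsigma=\sigma/\sqrt L$. The new point depends on $y$ only through $z$. Applying the proposition to $\Sigma^{-1/2}z$ gives
$$\mathrm{TV}(\mathsf K(y_1,\cdot),\mathsf K(y_2,\cdot))\le1/5\quad\text{if }y_1,y_2\in\Omega\text{ and }|y_1-y_2|\le1.\tag{4}$$

**Conductance.** Let $a=p(A)\in(\beta,1/2]$ and $F=\int_A\mathsf K(y,A^c)\,dp$. Define
$$A_1=\{y\in A\cap\Omega:\mathsf K(y,A^c)<1/3\},\qquad A_2=\{y\in A^c\cap\Omega:\mathsf K(y,A)<1/3\}.$$
Let $\rho=1-p(A_1)-p(A_2)$. Reversibility and Markov's inequality give $\rho\le6F+\eta$.

Suppose that $\rho<a/2$. Then $p(A_1)p(A_2)\ge a/8$. By (4), the two sets are at distance at least one. Fact 1, applied to $\min\{1,\mathrm{dist}(\cdot,A_1)\}$, gives $p(A_1)p(A_2)\le C_P\rho$.

In either case, $\rho\ge a/(8C_P)$, and so $F\ge a/(96C_P)$.

The initial law is at most $p/\alpha$. Apply Fact 4 to $(I+\mathsf K)/2$ with $\Phi=1/(192C_P)$. The error is at most $\epsilon/2$ after $\tau=O(C_P^2\log(4/(\alpha\epsilon)))$ rounds. The number of samples is at most $1+\tau N\lesssim D$. ∎

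## 4 Optimality of the Exponent

**Theorem 4.1.** *Fix $m\ge2$ and $\gamma\in(0,1]$. There is $C=C(m,\gamma)$ such that, for all large $d$, there are a minimal exponential family on $\mathbb R^d$ with degree-$m$ monomial statistics, a ball $\Theta$ of radius at most one about the origin, and a set $S$ with the following properties.*

1. *For each $\theta\in\Theta$, the density $p_\theta$ is log-concave, $c_mI\preceq\mathrm{Cov}_{p_\theta}[T]\preceq I$, and $p_\theta(S)\ge1/3$.*
2. *No algorithm using at most $d^{m-1-\gamma}$ samples from $p_\theta^S$ has output law within $d^{-C}$ of $p_\theta$ for every $\theta\in\Theta$. This holds even if $S$ is known and computation is unlimited.*

**The family.** Let $q=m-1$ and $J=\lceil20q/\gamma\rceil$. A point $x$ consists of a scalar $t(x)$ and blocks $x^{l,a}$, indexed by layers $0\le l\le J$ and by $1\le a\le q$.

From here on, $d$ denotes the size of a block. This changes the dimension by a constant factor. The theorem follows by padding with unused coordinates and using $\gamma/2$ in place of $\gamma$.

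Under $p_0$, the coordinates are independent with density proportional to $e^{-u^2/2}$ on $[-1,1]$. Let $v_0$ be their variance, and put $z^{l,a}(x)=x^{l,a}/\sqrt{v_0d}$. The statistics are the entries of
$$x^{l,1}\otimes\dots\otimes x^{l,q}\otimes x^{l+1,a}\quad(l<J,\ a\le q)\qquad\text{and}\qquad t\,x^{J,1}\otimes\dots\otimes x^{J,q}.$$
Take $S=\{|t|\ge1/2\}$ and $\Theta=\{|\theta|\le d^{-3m}\}$.

On the cube, $\theta^\top T$ and its Hessian are uniformly $o(1)$. Also $\mathrm{Cov}_{p_0}[T]=v_0^mI$ and $p_0(S)>0.4$. Property 1 follows.

Let $n=\lfloor d^{q-\gamma}\rfloor$. Draw independent $x_0\sim p_0$ and $x_1,\dots,x_n\sim p_0^S$, and put $s=\sum_{j=0}^nT(x_j)$. The next lemma, proved in Appendix B, gives a low-degree test of whether a point resembles one of the $x_j$.

**Lemma 4.2.** *There is a polynomial $\Psi(y,s)\ge0$, of degree $O_{m,\gamma}(1)$ and with coefficients bounded by $d^{O_{m,\gamma}(1)}$, such that the following hold with probability $1-d^{-\omega(1)}$.*

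1. *$\Psi(x_0,s)\le d^{-0.6\gamma}$.*
2. *For every $y$ in the cube with $\Psi(y,s)\le d^{-\gamma/2}$, there is $i\in\{0,\dots,n\}$ with*
$$|\langle z^{0,1}(y),z^{0,1}(x_i)\rangle|\ge\tfrac12,\qquad\big||t(y)|-|t(x_i)|\big|\le\tfrac18.$$

*Proof of Theorem 4.1.* Suppose that an algorithm has accuracy $\epsilon=d^{-C}$. Let $y$ be its output on $x_1,\dots,x_n$. We may assume that $y$ lies in the cube. For $\theta\in\Theta$ and large $d$, we have $|\theta^\top s|\le1$.

Reweighting by $e^{\theta^\top s}$ gives $x_0$ the law $p_\theta$ and gives the other points the law $p_\theta^S$. The accuracy guarantee therefore implies
$$\big|\mathbb E[f(y)e^{\theta^\top s}]-\mathbb E[f(x_0)e^{\theta^\top s}]\big|\le2e\epsilon\qquad(|f|\le1,\ \theta\in\Theta).\tag{5}$$

A monomial $s_{j_1}\cdots s_{j_g}$ of bounded degree differs from $\prod_i(e^{\eta s_{j_i}}-1)/\eta$ by at most $\eta d^{O(1)}$ when $\eta$ is small. This product is a combination of $2^g$ exponentials with coefficients $\pm\eta^{-g}$. First take $\eta$ to be a sufficiently small inverse power of $d$, and then take $C$ sufficiently large. Applying (5) to each monomial of $\Psi$ gives
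$$|\mathbb E\Psi(y,s)-\mathbb E\Psi(x_0,s)|\le1/d.$$

We always have $\Psi\le d^{O(1)}$, so part 1 of Lemma 4.2 yields $\mathbb E\Psi(y,s)=O(d^{-0.6\gamma})$. By Markov's inequality, part 2 applies to $y$ with probability $1-o(1)$.

The output $y$ is independent of $x_0$, so the index $i=0$ has probability $o(1)$. Hence $|t(y)|\ge3/8$ with probability $1-o(1)$. But $p_0$ gives constant mass to $\{|t|<3/8\}$, a contradiction. ∎

## 5 Discussion

For constant $m$ and $\alpha\le1/3$, polynomially bounded $B$ and $L$, and arbitrary inverse-polynomial accuracy, the worst-case exponent of $d$ is exactly $m-1$. Three questions remain open.

- **Computation.** We have no polynomial bound on the time or the number of membership queries needed to draw from (2).
- **Constant accuracy.** Theorem 4.1 does not exclude a smaller exponent for fixed $\epsilon$.
- **Many outputs.** Independent runs produce $M$ samples from $\tilde O(Md^{m-1})$ observations. We do not know whether $\tilde O(M+d^{m-1})$ suffice.

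## A Proofs Regarding the Geometry of the Sufficient Statistics

### A.1 Proof of Lemma 3.3

The choice $w=|U|$ gives $\mathbb Ew^2=k$, so we only need the bound $d^{m-1}$. All expectations in this proof are under $p$.

**Cumulant bounds.** Let $\psi(u)=\log\mathbb Ee^{u^\top x}$, which is finite near zero. Let $\kappa_j=\nabla^j\psi(0)$. Define the symmetric Appell tensors $H_j$ by
$$e^{u^\top x-\psi(u)}=\sum_{j\ge0}\langle H_j(x),u^{\otimes j}\rangle/j!.$$
For a symmetric $j$-tensor $M$, put $P_M=\langle M,H_j\rangle$. If $j\ge1$, then $\mathbb EP_M=0$ and $\partial_iP_M=jP_{M(e_i,\cdot)}$. Repeated use of Fact 1 gives
$$\mathbb E|\nabla^aP_M|^2\le(j!)^2C_P^{\,j-a}|M|^2\qquad(0\le a\le j).\tag{6}$$

Expanding $\partial_i\psi(u)=\mathbb E[x_ie^{u^\top x-\psi(u)}]$ shows that $\kappa_{j+1}(e_i,\cdot)=\mathbb E[x_iH_j]$. By Cauchy–Schwarz and (6), this tensor has norm at most $j!\,C_P^{j/2}$. Summing over $i$ gives
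$$|\kappa_j|^2\lesssim d\qquad(2\le j\le2m).\tag{7}$$

**Most polynomials have large variance.** Differentiate the identity
$$\mathbb E\big[e^{u^\top x-\psi(u)}e^{v^\top x-\psi(v)}\big]=e^{\psi(u+v)-\psi(u)-\psi(v)}$$
$m$ times in each of $u$ and $v$ at zero. This gives the diagram formula [9], which writes $\mathbb E[H_m\otimes H_m]$ as a sum of tensor products of cumulants. There is one term for each partition of the $2m$ indices in which every block meets both halves.

The partitions with $m$ blocks are matchings. Since $\kappa_2=I$, they contribute $m!$ times the identity on symmetric tensors. Every other partition has at most $m-1$ blocks. By (7),
$$\mathbb EP_M^2=m!\,|M|^2+\langle M,\mathcal EM\rangle,\qquad\|\mathcal E\|_F^2\lesssim d^{m-1}.$$
At most $4\|\mathcal E\|_F^2$ eigenvalues of $\mathcal E$ lie below $-1/2$. Hence $\mathbb EP_M^2\ge|M|^2/2$ on a subspace of symmetric $m$-tensors of codimension $\lesssim d^{m-1}$.

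**Construction of $w$.** Let $\mathcal P\subset L^2(p)$ consist of the centered polynomials of degree at most $m$. Let $\mathcal G\subseteq\mathcal P$ be the image of the above subspace under $M\mapsto P_M$. Its orthogonal complement $\mathcal G^\perp$ in $\mathcal P$ has dimension $\lesssim d^{m-1}$.

Let $w_1^2$ be the sum of squares of an orthonormal basis of $\mathcal G^\perp$. Define $w_2^2$ likewise for the space of all polynomials of degree at most $m-1$. Then $\mathbb E(w_1^2+w_2^2)\lesssim d^{m-1}$.

For a unit vector $v$, decompose $v^\top U=P_M+Q$ with $P_M\in\mathcal G$ and $Q\in\mathcal G^\perp$. We have $|Q|\le w_1$ and $|M|^2\le2$. For $a\ge1$, the entries of $\nabla^aP_M$ have degree at most $m-1$. Thus (6) gives
$$|\nabla^aP_M(x)|\le w_2(x)\big(\mathbb E|\nabla^aP_M|^2\big)^{1/2}\lesssim w_2(x).$$
Taylor expansion of $P_M$ at $x$ yields
$$|v^\top(U(x')-U(x))|\lesssim w_1(x)+w_1(x')+w_2(x)(1+|x-x'|)^m.$$
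Take the supremum over $v$, and let $w$ be $(w_1^2+w_2^2)^{1/2}$ times a sufficiently large factor $\lesssim1$. ∎

### A.2 Proof of Lemma 3.4

Let $c$ be a median of $Q$ under $p^G$. Since $\mathbb E_p(Q-c)^2\ge1$, Fact 2 gives $p(|Q-c|\le\eta)\le\alpha/8$ for $\eta=c_m\alpha^m$. We can therefore choose sets
$$G_\pm\subseteq G\cap\{\pm(Q-c)>\eta\},\qquad p(G_\pm)=\alpha/8.$$

Apply Fact 3 to $\mathbf 1_{G_+}-\mathbf 1_{G_-}$. The needles with $\nu(G_+)=\nu(G_-)\ge\alpha/16$ have $\pi$-measure at least $\alpha/16$. Also,
$$\int\mathrm{Var}_\nu u\,d\pi\le\mathrm{Var}_pu\le C_P.$$
So one of these needles has variance $\lambda^2\le32C_P/\alpha$ along its line. It is not a point mass, since it charges two disjoint sets.

Let $x(t)$ parametrize the segment of this line with radius $\lambda\sqrt{32/\alpha}$ about the mean of $\nu$. Its length is $\lesssim1$. By Chebyshev's inequality, it contains $\nu$-mass at least $\alpha/32$ of each of $G_\pm$. A univariate log-concave density with standard deviation $\lambda$ is at most $1/\lambda$. Thus $|E|\ge c'\alpha^{3/2}$ for an absolute constant $c'>0$.

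The segment meets both $G_+$ and $G_-$, so $\sup|(Q\circ x)'|\ge2\eta$. The bound on the integral follows from (1). ∎

## B Proof of Lemma 4.2

Here $\tilde O$ hides powers of $\log d$ and constants depending on $m$ and $\gamma$. All estimates hold with probability $1-d^{-\omega(1)}$. Write $z_j^{l,a}=z^{l,a}(x_j)$ and $t_j=t(x_j)$. These variables are independent, and each $t_j$ is bounded and symmetric.

### B.1 The Case $m\ge3$

**The test.** Starting from $u^{0,a}=z^{0,a}(y)$, define
$$c_j^l=\prod_{a=1}^q\langle z_j^{l,a},u^{l,a}\rangle,\qquad u^{l+1,a}=\sum_jc_j^lz_j^{l+1,a},\qquad\hat t=\sum_jc_j^Jt_j.$$
Each $u^{l+1,a}$, and also $\hat t$, is a rescaled contraction of a tensor in $s$ with the previous vectors. They are therefore polynomials in $(y,s)$ of the required degree and size. Set
$$\Psi=\sum_a(|u^{0,a}|^2-1)^2+(|u^{1,1}|^2-1)^2+(\hat t-t(y))^2.$$
This function is $d^{O(1)}$-Lipschitz on the cube. It suffices to prove part 2, with $1-o(1)$ and $o(1)$ in place of $1/2$ and $1/8$, for points $y$ of a fixed net of size $e^{O(d\log d)}$ that satisfy $\Psi\le2d^{-\gamma/2}$.

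**Concentration.** In any one block, $\langle z_j,u\rangle$ is subgaussian with variance parameter $O(1/d)$ for each fixed unit $u$. Use Hoeffding's and Bernstein's inequalities on a net of the sphere. For fixed real $c_j$ and fixed $b_j\ge0$, they give
$$\Big|\sum_jc_jz_j\Big|=\tilde O(|c|),\qquad\Big\|\sum_jb_jz_jz_j^\top\Big\|=\tilde O\Big(\frac1d\sum_jb_j+\max_jb_j\Big),\tag{8}$$
with failure probability $e^{-d\log^2d}$. Thus (8) holds simultaneously for $e^{O(d\log d)}$ choices of coefficients that are independent of the block.

Apply the second bound to one block after another. Nets of constant precision determine the norm of a multilinear map up to a constant factor. In every layer, we obtain
$$\sup_{|u^1|=\dots=|u^g|=1}\ \sum_j\prod_{a\le g}\langle z_j^a,u^a\rangle^2=\tilde O(1+n/d^g)\qquad(g\le q),\tag{9}$$
for every ordering of its blocks. Finally, $\langle z_i,z_j\rangle=\delta_{ij}+\tilde O(d^{-1/2})$ in every block.

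**Step 1: the first layer of $y$ is close to that of a data point, up to signs.** Put $\rho_j^a=\langle z_j^{0,a},u^{0,a}\rangle$, $\kappa=d^{-\gamma/8}$ and $I=\{j:|\rho_j^1|\ge\kappa\}$.

The Gram matrix of any $O(\kappa^{-2})$ vectors in a block is within $\tilde O(\kappa)$ of the identity. Since $|u^{0,a}|=1+O(\kappa)$, it follows that
$$|I|\le3\kappa^{-2},\qquad\sum_{j\in I}(\rho_j^a)^2\le1+\tilde O(\kappa)\quad\text{for each }a.$$

The weights $b_j=\mathbf 1\{j\notin I\}\prod_{a<q}(\rho_j^a)^2$ are $O(\kappa^2)$ and are independent of block $(0,q)$. By (8) and (9), $\sum_{j\notin I}(c_j^0)^2=\tilde O(\kappa^2)$. By (8) again, these indices contribute $\tilde O(\kappa)$ to $u^{1,1}$.

As $|u^{1,1}|=1+O(\kappa)$, we get $\sum_{j\in I}(c_j^0)^2\ge1-\tilde O(\kappa)$. Since $q\ge2$, Cauchy–Schwarz gives $\sum_{j\in I}|c_j^0|\le1+\tilde O(\kappa)$. Hence $|c_i^0|\ge1-\tilde O(\kappa)$ for some $i$. For suitable signs,
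$$|\pm u^{0,a}-z_i^{0,a}|=\tilde O(d^{-\gamma/16})\quad\text{for all }a.\tag{10}$$

**Step 2: a reference trajectory.** Normalize the iteration by setting $v^{0,a}=\pm u^{0,a}$ and
$$w_j^l=\prod_a\frac{\langle z_j^{l,a},v^{l,a}\rangle}{\langle z_i^{l,a},v^{l,a}\rangle}\quad(j\ne i),\qquad v^{l+1,a}=z_i^{l+1,a}+\sum_{j\ne i}w_j^lz_j^{l+1,a}.$$
By homogeneity, $\hat t=\lambda\big(t_i+\sum_{j\ne i}w_j^Jt_j\big)$. Up to sign, $\lambda$ is a product of bounded powers of the denominators.

Let bars denote the trajectory that starts from $\bar v^{0,a}=z_i^{0,a}$. For every $i$ and $j\ne i$, induction on $l$ gives
$$|\bar v^{l,a}-z_i^{l,a}|=\tilde O(d^{-\gamma/2}),\qquad|\langle z_j^{l,a},\bar v^{l,a}\rangle|=\tilde O(d^{-1/2}),\qquad|\bar w_j^l|=\tilde O(d^{-q/2}).$$
Indeed, the last bound implies $|\bar w^l|=\tilde O(d^{-\gamma/2})$, which gives the first bound in the next layer by (8). The second follows because $\bar v^{l+1,a}-\bar w_j^lz_j^{l+1,a}$ is independent of $z_j^{l+1,a}$. The first two imply the third.

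Hoeffding's inequality gives $\sum_j\bar w_j^Jt_j=\tilde O(d^{-\gamma/2})$. Taking $i=0$ shows that $\Psi(x_0,s)=\tilde O(d^{-\gamma})$. This proves part 1.

**Step 3: contraction.** Let $\Delta_l=\max_a|v^{l,a}-\bar v^{l,a}|$, and suppose that $\Delta_l=o(1)$. Expand the vector of numerators of $w^l$ around $\bar v^l$.

- Terms with one difference have norm $\tilde O\big(d^{-(q-1)/2}\sqrt{1+n/d}\big)\Delta_l=\tilde O(d^{-\gamma/2})\Delta_l$.
- Terms with at least two differences have norm $\tilde O(\Delta_l^2)$, by (9).
- The denominators are $1+o(1)$ and change by $O(\Delta_l)$. This contributes $O(|\bar w^l|\Delta_l)$.

For each net point, index and choice of signs, $w^l-\bar w^l$ is independent of the next layer. Using (8), we conclude that
$$|w^l-\bar w^l|=\tilde O(d^{-\gamma/2}+\Delta_l)\,\Delta_l,\qquad\Delta_{l+1}=\tilde O(|w^l-\bar w^l|).$$
By (10), each layer contracts by a factor at most $d^{-\gamma/20}$. Thus $|w^J-\bar w^J|\le d^{-q}=o(n^{-1/2})$. It follows that $|\hat t|=|t_i|+o(1)$. Since $\hat t=t(y)+o(1)$, this and (10) prove part 2. ∎

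### B.2 The Case $m=2$

**The test.** Let $X_l$ be the $d\times(n+1)$ matrix with columns $\sqrt d\,z_j^{l,1}$. Its entries are independent, bounded and symmetric, with variance one and fourth cumulant $\kappa_4<0$.

For $u\in\mathbb R^d$, write $\mu_j(u)=d^{-1}\sum_au_a^j$. Let $\mu_j$ be the $j$th moment of an entry of $X_l$. Powers of vectors are taken coordinatewise. Define
$$g(u)=\frac{u^3-3\mu_2(u)u}{\kappa_4},\qquad F_l(c)=\frac1dX_l^\top g(X_lc).$$
Start from $c_j^0=\langle z_j^{0,1},z^{0,1}(y)\rangle$, and put
$$u^l=X_lc^{l-1},\qquad c^l=F_l(c^{l-1}),\qquad\hat t=\sum_jc_j^Jt_j.$$
The matrices $X_{l+1}X_l^\top$ and the vector $X_J(t_j)_j$ are rescaled parts of $s$. So $u^l$ and $\hat t$ are polynomials in $(y,s)$ of the required kind. For a fixed even $\rho\ge200/\gamma$, set
$$\Psi=\sum_{l=1}^J\Big[(\mu_2(u^l)-1)^2+(\mu_\rho(u^l)-\mu_\rho)^2\Big]+(\hat t-t(y))^2.$$

**A uniform estimate.** Let $K=d^{\gamma/100}$. We claim that
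$$|F_l(c)-F_l(c')-(c^3-c'^3)|\le d^{-\gamma/3}|c-c'|+d^{-10}\tag{11}$$
whenever $|c|,|c'|\le2$ and $\|X_lc\|_\infty,\|X_lc'\|_\infty\le K$.

Let $\chi$ clip its argument to $[-K,K]$ and then cube it. For a row $\xi$ of $X_l$ and a unit vector $v$, the variable
$$\langle\xi,v\rangle\big(\chi(\langle\xi,c\rangle)-\chi(\langle\xi,c'\rangle)\big)$$
has subexponential norm $O(K^2|c-c'|)$. Apply Bernstein's inequality on a $d^{-20}$-net of triples $(v,c,c')$, which has size $e^{O(n\log d)}$. The average over rows deviates from its mean by at most $\tilde O(K^2\sqrt{n/d})|c-c'|+O(d^{-11})$, uniformly.

Clipping changes the mean by $d^{-\omega(1)}$, and $\mathbb E[\xi\langle\xi,c\rangle^3]=3|c|^2c+\kappa_4c^3$. Finally,
$$\|X_l^\top X_l/d-I\|=\tilde O(d^{-\gamma/2})$$
controls the second term of $g$. This proves (11).

**Part 1.** For $y=x_0$, we have $|c^0-e_0|=\tilde O(d^{-\gamma/2})$. Each $c^{l-1}$ is independent of $X_l$. Hoeffding's inequality and (11) with $c'=0$ give, inductively,
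$$\|u^l-X_le_0\|_\infty=\tilde O(d^{-\gamma/3}),\qquad|c^l-e_0|=O(d^{-\gamma/3}).$$
The $t_j$ are independent of $c^J$, so $\hat t=t_0+\tilde O(d^{-\gamma/3})$. Hence $\Psi(x_0,s)=\tilde O(d^{-2\gamma/3})$.

**Part 2.** Suppose that $\Psi(y,s)\le d^{-\gamma/2}$. Then $\|u^l\|_\infty\le K/2$ and $|c^{l-1}|=1+O(d^{-\gamma/4})$ for $1\le l\le J$. By (11), $|(c^0)^3|=1+O(d^{-\gamma/4})$. Since $|c^3|\le\|c\|_\infty^2|c|$, the vector $c^0$ lies within $O(d^{-\gamma/8})$ of some $\pm e_i$. This gives the required inner product.

The maps $F_l$ are homogeneous, so we may rescale every iterate to have $i$th coordinate one. Compare the result with the similarly rescaled trajectory $\bar c^l$ that starts from $e_i$. For every $i$, that trajectory satisfies the hypotheses of (11), by independence of the layers.

By (11), both trajectories stay within $O(d^{-\gamma/8})$ of $e_i$, and all rescaling factors are $\pm1+o(1)$. Among such vectors with $i$th coordinate one, cubing contracts distances by a factor $O(d^{-\gamma/4})$. Rescaling is $O(1)$-Lipschitz near $e_i$. So after $J$ layers the two trajectories differ by $O(d^{-5})$.

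Hoeffding's inequality gives $\sum_j\bar c_j^Jt_j=t_i+o(1)$. Therefore $|t(y)|=|\hat t|+o(1)=|t_i|+o(1)$. ∎
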